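# A Single Adaptive Window Competes with All Discounting Schemes in Risk Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk forecasts based on historical simulation need a rule for forgetting old data, such as a look-back window or a set of decaying weights. We develop an online method without tuning parameters, called tournament-based adaptive window selection (TAWS), which selects one window at each date. Its benchmark is the class of discounting schemes, in which weights never grow and older observations are discounted at least as fast as newer ones. This class contains all window sequences whose start date never moves backward, exponential smoothing with time-varying factors, and decreasing log-concave kernels. For every real-valued process, with high probability, the cumulative squared Kolmogorov error of TAWS is at most a universal constant times the sum of a confidence term and the realized error and nominal variance of any discounting scheme chosen in hindsight. No independence, mixing, moment or drift condition is needed, and there is no logarithmic factor. For independent observations with continuous distributions, the risk of TAWS is within a universal constant of the exact risk of the best deterministic discounting scheme, with no remainder. Stability-based rules using the check loss and deterministic candidate sets lack this property, whether their thresholds are deterministic or bootstrapped. The bounds apply to Value-at-Risk (VaR) at all levels. A variant covers Expected Shortfall (ES) against deterministic schemes, given a known conditional moment bound of order above two.

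## 1 Introduction

A forecast of Value-at-Risk (VaR) or Expected Shortfall (ES) begins with a decision about how much of the past to trust. Practice offers two answers. One keeps a window of recent losses. The other keeps older losses with smaller weights, as in age-weighted historical simulation (Boudoukh et al., 1998). Under either answer, the right amount of memory changes with market conditions and cannot be observed.

The forecasting literature has studied both. Pesaran and Timmermann (2007) and Inoue et al. (2017) select estimation windows, while Pesaran et al. (2013) and Giraitis et al. (2013) select weights. Optimality there refers to the actual forecast error, and it is analyzed under specified models of change. This leaves a model-free question. Can a data-driven window perform about as well as the best way of forgetting, whatever the data-generating process?

Model-free window selection largely follows Lepskii (1991). The stability-based adaptive window selection (SAWS) of Huang and Wang (2025) attains minimax regret up to logarithmic factors for independent data. Liang et al. (2026) obtain guarantees of the same type for coverage errors by detecting drift. For independent data at a single date, Mazzetto and Upfal (2023) match the best value of an upper bound built from the largest drift in the window, up to an iterated logarithm. Li, Lyu and Wang (2026) bring the stability principle to VaR and ES with their bootstrap-based adaptive window selection (BAWS). They justify its threshold under stationarity and analyze a single break, but give no performance guarantee under general change. For dependent data, Halkiewicz (2026) studies cross-validated windows under local stationarity and mixing, and Brock and Nagler (2026) bound the risk of weighted estimators.

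Prediction with expert advice gives a different type of comparison. It competes with a grid of forgetting factors (Wang et al., 2026), or with sequences of experts at a cost per switch (Herbster and Warmuth, 1998). Pasteris et al. (2024) remove the logarithmic factor from switching regret for convex losses. A forgetting rule, however, may change at every date. Even the window sequences whose start date never moves backward are exponentially many, so counting competitors gives a bound linear in the horizon.

We answer the question positively, up to a universal constant, in cumulative squared Kolmogorov distance. Our benchmark is the class of *discounting schemes* in Definition 1. Theorem 1 holds for every process. It compares our procedure with the realized error plus the nominal variance of any such scheme, even one chosen with knowledge of the whole sample and of the true conditional distributions. Theorem 2 treats independent data with continuous distributions. It compares the procedure with the exact risk of the best deterministic discounting scheme, with no additive term. To our knowledge, neither comparison was available, even with logarithmic factors. One consequence is that, in this setting, discounting improves on plain windows by at most a constant factor.

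The main obstacle is cancellation. A weighted average may be accurate because the biases of its terms offset each other, and no procedure can hope to find such coincidences. We prove a deterministic inequality showing that a discounting scheme cannot profit from them persistently. Its proof uses the weighted Hardy argument of Muckenhoupt (1972) and the hole-filling device of Widman (1971). Dependence is a second obstacle, since the uniform law of large numbers over thresholds fails for general martingales (Rakhlin et al., 2015).

The procedure itself combines known ideas. It compares two candidates where they disagree most, as in Scheffé tournaments (Devroye and Lugosi, 2001). It turns the comparisons into weights, in the spirit of Baraud (2021), using the update of Cesa-Bianchi et al. (2007). It pays a constant cost per dyadic block, as in context-tree weighting (Willems et al., 1995).

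Section 2 states the problem and the procedure. Section 3 presents the guarantees and two impossibility results. Section 4 applies them to VaR and ES, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Problem setup

Let $(X_t)_{t\ge0}$ be real-valued losses adapted to a filtration $(\mathcal F_t)_{t\ge-1}$. Let $F_t$ be the conditional distribution function of $X_t$ given $\mathcal F_{t-1}$. The filtration may contain variables that the forecaster does not see. Write $Y_t(x)=\mathbf 1\{X_t\le x\}$ and $\|f\|=\sup_x|f(x)|$. At time $t\ge1$, a window of size $k\le t$ gives the forecast
$$\hat F_{t,k}=\frac1k\sum_{s=t-k}^{t-1}Y_s .$$

**Definition 1.** A *forgetting scheme* on the horizon $T$ is an array $w=(w_t(s))_{0\le s<t\le T}$ with
$$w_t(t-1)=1,\qquad w_{t+1}(s)=\lambda_t(s)\,w_t(s)\quad(s<t<T),$$
for some factors $\lambda_t(s)\in[0,1]$. It is a *discounting scheme* if the factors can be chosen so that each $\lambda_t(s)$ is nondecreasing in $s$.

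The total weight and the forecast of a scheme are
$$K_t=\sum_{s<t}w_t(s),\qquad \hat F^w_t=\frac1{K_t}\sum_{s<t}w_t(s)Y_s .$$
Its realized error and its nominal variance are
$$L_T(w)=\sum_{t=1}^T\|\hat F_t^w-F_t\|^2,\qquad H_T(w)=\sum_{t=1}^T\frac1{K_t}.$$

**Example 1.** The following are discounting schemes.

- Any window sequence with $k_{t+1}\le k_t+1$, in which case $K_t=k_t$. This covers rolling windows, the full window, and restarts at arbitrary dates.
- Exponential smoothing with an arbitrary sequence of discount factors.
- Weights that are a nonincreasing log-concave function of age, such as triangular, Gaussian and truncated exponential weights.
- Weight one after a break and a common weight before it, provided that the latter does not increase over time.

### 2.2 Tournament-based window selection

At time $t$, there is one candidate for each level $j\ge0$ with $2^j\le t$. Its window and forecast are
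$$\kappa_j(t)=2^j+(t\bmod 2^j),\qquad G_{t,j}=\hat F_{t,\kappa_j(t)} .$$
The levels share one unit of capital $p_t(j)$, with $p_1(0)=1$. At each time $t$, the procedure takes four steps.

- *Step 1.* For each pair of levels, compute $d_{ij}=\|G_{t,i}-G_{t,j}\|$. Let $x_{ij}=x_{ji}$ be the smallest past observation at which this distance is attained.
- *Step 2.* Let $\hat\jmath_t$ be the smallest minimizer of $Q_t(i)=\sum_jp_t(j)d_{ij}^2$. Select the window $\hat k_t=\kappa_{\hat\jmath_t}(t)$.
- *Step 3.* After observing $X_t$, compute the Brier score differences
$$D_{ij}=\big(Y_t(x_{ij})-G_{t,j}(x_{ij})\big)^2-\big(Y_t(x_{ij})-G_{t,i}(x_{ij})\big)^2,$$
and set $p_t'(i)=p_t(i)\big(1+\frac1{64}\sum_jp_t(j)D_{ij}\big)$.
- *Step 4.* Each level $j$ such that $2^j$ divides $t+1$ sends one third of $p'_t(j)$ to each of the levels $j-1$, $j$ and $j+1$. A share stays at $j$ if its destination $i$ is negative or if $2^i$ does not divide $t+1$. The other levels send nothing. The resulting holdings form $p_{t+1}$.

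Since $D_{ij}=-D_{ji}$ and $|D_{ij}|\le1$, each $p_t$ is a probability vector. We call this procedure tournament-based adaptive window selection (TAWS). It uses only the ranks of the observations, and it needs no horizon, threshold or risk level. Its cumulative error is
$$\hat L_T=\sum_{t=1}^T\|\hat F_{t,\hat k_t}-F_t\|^2 .$$

## 3 Theoretical guarantee for the selected window

### 3.1 Oracle inequalities

Throughout, $C$ and $c$ denote positive universal constants, which may change from line to line.

**Theorem 1.** *For every adapted process and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\hat L_T\le C\big(L_T(w)+H_T(w)+\log(1/\delta)\big)$$
*holds simultaneously for all $T\ge1$ and all discounting schemes $w$.*

The event does not depend on $w$. The scheme may therefore be chosen after seeing $X_0,\dots,X_T$ and $F_0,\dots,F_T$. The term $H_T(w)$ is the usual variance term of a bias–variance bound. For independent data it can be absorbed.

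**Theorem 2.** *Let $X_0,X_1,\dots$ be independent with continuous distribution functions $F_0,F_1,\dots$. For every $T\ge1$,*
$$\mathbb E[\hat L_T]\le C\inf_w\mathbb E[L_T(w)],$$
*where the infimum is over all deterministic discounting schemes.*

The best scheme in Theorem 2 may depend on the whole sequence $(F_t)$. Thus the comparison holds for each sequence separately, rather than for the worst case in a class.

Familiar rates follow from the same analysis. Let $k_t^*$ be the largest $k\le t$ such that $\|F_r-F_s\|\le k^{-1/2}$ for all $r,s\in[t-k,t]$. This formalizes the target of Li, Lyu and Wang (2026), namely the longest window with negligible shift. Define the possibly random quantities
$$b_T=\#\{1\le t\le T:F_t\ne F_{t-1}\},\qquad \mathrm{TV}_T=\sum_{t=1}^T\|F_t-F_{t-1}\| .$$

**Corollary 1.** *For every adapted process, with probability at least $1-\delta$, for all $T$,*
$$\hat L_T\le C\Big(\sum_{t=1}^T\frac1{k_t^*}+\log\frac1\delta\Big).$$
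*Moreover,*
$$\sum_{t=1}^T\frac1{k^*_t}\le C\min\Big\{(b_T+1)\log\frac{e(T+1)}{b_T+1},\ \ \log(eT)+T^{1/3}\,\mathrm{TV}_T^{2/3}\Big\}.$$

The term $T^{1/3}\mathrm{TV}_T^{2/3}$ has the order of the minimax lower bound for tracking a mean (Baby and Wang, 2019).

**Remark 1.** Theorem 1 also applies to $X_t/\hat\sigma_t$ for any positive predictable volatility forecast $\hat\sigma_t$. It therefore covers filtered historical simulation, even when the volatility model is misspecified and is refitted on the same data.

### 3.2 Two impossibility results

We first show that the stability principle does not deliver Theorem 2. Fix $\alpha\in(0,1)$. Let $f_{t,i}(v)$ be the average of the check loss $(\mathbf 1\{x<v\}-\alpha)(v-x)$ over the last $i$ observations, and let $\hat v_{t,i}$ minimize it. A *stability rule* selects the largest $k$ in a deterministic candidate set $\mathcal K_t$ such that
$$f_{t,i}(\hat v_{t,k})-f_{t,i}(\hat v_{t,i})\le\tau(t,i)\qquad\text{for all }i\in\mathcal K_t,\ i<k .$$
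Each threshold is either deterministic, as in SAWS, or bootstrapped, as in BAWS. A bootstrapped threshold is a quantile of $f_{t,i}(\hat v^{(b)}_{t,i})-f_{t,i}(\hat v_{t,i})$, where $\hat v^{(b)}_{t,i}$ is fitted on a resample of the last $i$ observations. Candidate sets, levels and block lengths may depend on $t$ and $T$.

**Proposition 1.** *There is $c_\alpha>0$ such that, for all large $T$ and every stability rule, some independent sequence with continuous distributions satisfies*
$$\mathbb E\sum_{t=1}^T\|\hat F_{t,\tilde k_t}-F_t\|^2\ge c_\alpha\frac{\log T}{\log\log T}\,\inf_w\mathbb E[L_T(w)] .$$
*Here $\tilde k_t$ is the window selected by the rule, and the infimum is as in Theorem 2.*

When all thresholds are bootstrapped, the proof needs only the smallest candidate to be deterministic. It thus covers the dynamically adjusted candidate sets of BAWS with a fixed minimum window.

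The second result shows that the benchmark cannot be allowed to re-admit discarded data at will.

**Proposition 2.** *Let $T=3n-1$ with $n\ge2$. For every forecasting method, there is an independent sequence with continuous distributions on which its expected cumulative squared Kolmogorov error is at least $cT$, while some deterministic, unrestricted window sequence has expected error at most $C\log T$.*

## 4 Window selection for VaR and ES forecasts

Let $\hat v_t(\alpha)$ be the left $\alpha$-quantile of $\hat F_{t,\hat k_t}$. The same window serves all risk levels.

**Corollary 2.** *If each $F_t$ is continuous, then*
$$\sum_{t=1}^T\sup_{\alpha\in(0,1)}\big|\mathbb P(X_t>\hat v_t(\alpha)\mid\mathcal F_{t-1})-(1-\alpha)\big|^2\le\hat L_T .$$
*Fix $\alpha$, and suppose also that each $F_t$ has a density of at least $\gamma>0$ on a closed interval $\Theta$ containing its $\alpha$-quantile. If $\hat v_t(\alpha)$ is projected onto $\Theta$, its cumulative conditional excess check loss is at most $\hat L_T/\gamma$.*

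The Kolmogorov distance does not control ES for unbounded losses. For ES, assume that
$$\mathbb E[(1+|X_t|)^r\mid\mathcal F_{t-1}]\le\sigma^2\quad\text{for all }t,\tag{1}$$
with known $r>2$ and $\sigma$. Let $|f|_r^2=\int f(x)^2(1+|x|)^{r-1}\,\mathrm dx$. By the Cauchy–Schwarz inequality,
$$|\mathrm{ES}_\alpha(F)-\mathrm{ES}_\alpha(G)|\le\frac1{1-\alpha}\int|F-G|\le\frac{\sqrt{2/(r-2)}}{1-\alpha}\,|F-G|_r .\tag{2}$$

We modify TAWS in three ways. Let $Y_*$ be the distribution function of the point mass at zero.

- Project each $G_{t,j}$ onto the ball $\{G:|G-Y_*|_r\le\sigma\}$. This mixes it with $Y_*$.
- In Step 1, use $d_{ij}=|G_{t,i}-G_{t,j}|_r/(4\sigma)$.
- In Step 3, let $D_{ij}$ be $(|Y_t-G_{t,j}|_r^2-|Y_t-G_{t,i}|_r^2)/(16\sigma^2)$, clipped to $[-1,1]$.

Let $\tilde F_t$ be the selected candidate.

**Theorem 3.** *Under (1), for every $T$ and every deterministic forgetting scheme $w$,*
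$$\mathbb E\sum_{t=1}^T|\tilde F_t-F_t|_r^2\le C\Big(\mathbb E\sum_{t=1}^T|\hat F_t^w-F_t|_r^2+\sigma^2H_T(w)\Big).$$

By (2), this bounds the squared ES error at every level, under any dependence compatible with (1). The scheme must be deterministic, but it need not be a discounting scheme. For instance, it may use any nonincreasing function of age, or delete a crisis period while keeping earlier data.

## 5 Conclusion

A single window chosen by out-of-sample pairwise comparisons competes with every discounting scheme, up to a universal constant. For arbitrary processes, the comparison is with the realized error plus the nominal variance of a scheme chosen in hindsight. For independent data with continuous distributions, it is with the exact risk of the best deterministic discounting scheme.

The guarantees are cumulative and say nothing about a particular date. They measure absolute errors in probability, so they are not tailored to extreme risk levels. The constants produced by the proofs are large, and we have not studied numerical performance. We do not know whether Theorem 1 extends to all forgetting schemes whose weights decrease with age.

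---

# Supplementary Material

## A Additional theoretical results and proofs

Intervals of dates are sets of integers. A *dyadic block* is an interval $[m2^j,(m+1)2^j)$, and $j$ is its level. A *regular sequence* is a finite sequence of consecutive dyadic blocks that starts with $\{1\}$ and in which neighboring levels differ by at most one. At most $3^{N-1}$ regular sequences have $N$ blocks, and
$$\sum_{N\ge1}3^{N-1}e^{-2N}<1.\tag{S.1}$$

The proof of Theorem 1 has four parts.

1. TAWS tracks every regular sequence (Section A.1).
2. The noise on the blocks is bounded in terms of the drift within them (Section A.2).
3. Every scheme determines a regular sequence with $O(H_T(w))$ blocks (Section A.3).
4. The drift within these blocks is bounded by the error of the scheme plus a small multiple of the noise (Sections A.4 and A.5).

### A.1 The tournament tracks every regular sequence

Let $e_{t,i}$ be the distance from $G_{t,i}$ to $F_t$, in the same metric as $d_{ij}$. We use only that $D_{ij}=-D_{ji}$, that $|D_{ij}|\le1$, and that
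$$\mathbb E[D_{ij}\mid\mathcal F_{t-1}]\ge\tfrac14d_{ij}^2-2e_{t,i}^2,\qquad \mathbb E[D_{ij}^2\mid\mathcal F_{t-1}]\le4d_{ij}^2.\tag{S.2}$$
TAWS satisfies (S.2). Indeed, $|D_{ij}|\le2d_{ij}$. With all functions evaluated at $x_{ij}$, the conditional mean of $D_{ij}$ is $(F_t-G_{t,j})^2-(F_t-G_{t,i})^2$, and $d_{ij}^2\le2(F_t-G_{t,j})^2+2(F_t-G_{t,i})^2$.

**Lemma S.1.** *With probability at least $1-\delta$, the following holds for all $T$ and all regular sequences covering $[1,T]$. If the sequence has $N$ blocks and $j_t$ is the level of the block containing $t$, then*
$$\sum_{t=1}^Te_{t,\hat\jmath_t}^2\le C\Big(\sum_{t=1}^Te_{t,j_t}^2+N+\log\frac1\delta\Big).$$

*Proof.* Fix a regular sequence. Write $Q_t=Q_t(j_t)$, $e_t=e_{t,j_t}$ and $z_t=\frac1{64}\sum_jp_t(j)D_{j_tj}$. We have $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$. By (S.2) and Jensen's inequality,
$$\mathbb E\Big[\frac1{1+z_t}\,\Big|\,\mathcal F_{t-1}\Big]\le1-\frac{Q_t}{256}+\frac{e_t^2}{32}+\frac{Q_t}{512}\le\exp\Big(\frac{e_t^2}{32}-\frac{Q_t}{512}\Big).$$
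Hence $\prod_{t\le T}(1+z_t)^{-1}\exp(Q_t/512-e_t^2/32)$ is a nonnegative supermartingale in $T$. By Ville's inequality and (S.1), with probability at least $1-\delta$ it stays below $e^{2N}/\delta$ for every regular sequence.

Following the levels $j_t$, Step 4 preserves all capital inside a block and at least one third of it between blocks. Capital never exceeds one, so $\prod_{t\le T}(1+z_t)\le3^N$. Therefore
$$\sum_{t\le T}Q_t\le16\sum_{t\le T}e_t^2+512\big(4N+\log(1/\delta)\big).$$
Finally, average the inequality $d_{\hat\jmath_tj_t}^2\le2d_{\hat\jmath_tj}^2+2d_{jj_t}^2$ over $j$ with weights $p_t(j)$. Step 2 gives $d^2_{\hat\jmath_tj_t}\le4Q_t$, and thus $e^2_{t,\hat\jmath_t}\le8Q_t+2e_t^2$. ∎

### A.2 Empirical distributions under arbitrary dependence

Put $\xi_s=Y_s-F_s$. For a horizon $T$ and an interval $J$, define
$$S_J=|J|^{-1/2}\max_I\Big\|\sum_{s\in I}\xi_s\Big\|,\qquad \Lambda(J)=\inf_R\sum_{s\in J\cap[0,T]}\|F_s-R\|^2 .$$
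Here $I$ ranges over the subintervals of $J\cap[0,T]$, and $R$ over the bounded functions. Thus $S_J$ measures noise and $\Lambda(J)$ measures drift.

**Lemma S.2.** *With probability at least $1-\delta$, for all $T$ and all regular sequences $\Pi$, with $N$ the number of blocks,*
$$\sum_{J\in\Pi}S_J^2\le C\Big(N+\log\frac1\delta+\sum_{J\in\Pi}\Lambda(J)\Big).$$

*Proof.* Adjoin to each date an independent uniform variable $W_s$, and let $(\mathcal G_s)$ be the enlarged filtration. Set $U_s=F_s(X_s-)+W_s(F_s(X_s)-F_s(X_s-))$. By the distributional transform (Rüschendorf, 2009), applied conditionally, $U_s$ is uniform and independent of $\mathcal G_{s-1}$. Moreover, almost surely $Y_s(x)=\mathbf 1\{U_s\le F_s(x)\}$ for all $x$.

Call $Z\ge0$ *sub-Gaussian given $\mathcal G$* if $\mathbb E[Z^q\mid\mathcal G]^{1/q}\le C\sqrt q$ for all $q\ge2$.

*A predictable reference.* Let $I$ be an interval starting at $b$, and let $R$ be a $\mathcal G_{b-1}$-measurable distribution function. Put $\eta_s=\|F_s-R\|$ and $U_s^\pm=(U_s\pm\eta_s)\bmod1$. The shifts are predictable. Hence each of the sequences $(U^+_s)_{s\in I}$ and $(U_s^-)_{s\in I}$ is i.i.d. uniform and independent of $\mathcal G_{b-1}$. For every $x$,
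$$\mathbf 1\{U_s^+\le R(x)\}-\mathbf 1\{U_s\ge1-\eta_s\}\le Y_s(x)\le\mathbf 1\{U_s^-\le R(x)\}+\mathbf 1\{U_s<\eta_s\}.$$
It follows that, for every $t\in I$,
$$\Big\|\sum_{s=b}^t\xi_s\Big\|\le2\sum_{s=b}^t\|F_s-R\|+|I|^{1/2}Z_I.\tag{S.3}$$
Here $|I|^{1/2}Z_I$ is the sum of the maxima over $t\in I$ of the four nonnegative submartingales
$$\sup_{y\in[0,1]}\Big|\sum_{s=b}^t(\mathbf 1\{U^\pm_s\le y\}-y)\Big|,\quad\Big|\sum_{s=b}^t(\mathbf 1\{U_s<\eta_s\}-\eta_s)\Big|,\quad\Big|\sum_{s=b}^t(\mathbf 1\{U_s\ge1-\eta_s\}-\eta_s)\Big| .$$
Given $\mathcal G_{b-1}$, each terminal value exceeds $z|I|^{1/2}$ with probability at most $2e^{-2z^2}$. This is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) for the first two, and the Azuma–Hoeffding inequality for the others. By Doob's $L^q$ inequality, $Z_I$ is sub-Gaussian given $\mathcal G_{b-1}$.

*An arbitrary reference.* Let $J=[b,b+2^j)$. Split it into $I_0=\{b\}$ and $I_i=[b+2^{i-1},b+2^i)$ for $1\le i\le j$. On $I_0$, apply (S.3) with reference $F_b$. On $I_i$, apply it with the average $R_i$ of $F_s$ over $[b,b+2^{i-1})$. If $I_i$ meets $[b,t]$, then for every bounded function $R$,
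$$\sum_{s\in I_i,\,s\le t}\|F_s-R_i\|\le\sum_{b\le s<b+2^i,\ s\le t}\|F_s-R\|\le2^{i/2}\Big(\sum_{s=b}^t\|F_s-R\|^2\Big)^{1/2}.$$
Sum over $i$, and write a subinterval of $J$ as a difference of two initial segments. For every $T$, this gives
$$S_J\le C\big(Z'_J+\Lambda(J)^{1/2}\big),\qquad Z'_J=\sum_{i=0}^j(|I_i|/|J|)^{1/2}Z_{I_i}.$$

The variable $Z'_J$ is $\mathcal G_{\max J}$-measurable and does not depend on $T$. By Minkowski's inequality, it is sub-Gaussian given $\mathcal G_{b-1}$. Hence $\mathbb E[\exp(cZ_J'^2)\mid\mathcal G_{b-1}]\le e$ for some universal $c$, and $\mathbb E\exp(c\sum_{J\in\Pi}Z_J'^2)\le e^N$. By Markov's inequality and (S.1), with probability at least $1-\delta$ we have $c\sum_{J\in\Pi}Z_J'^2\le3N+\log(1/\delta)$ for all $\Pi$. ∎

### A.3 The partition generated by a scheme

Fix $T$, a forgetting scheme $w$, and $\varepsilon\in(0,1/4]$. Write $H=H_T(w)\ge1$. Until $\varepsilon$ is chosen in Section A.5, no constant depends on it. Note that $K_1=1$ and $1\le K_{t+1}\le K_t+1$. Define the 1-Lipschitz function
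$$\rho_t=\min_{1\le u\le T}(K_u+|u-t|),\qquad t\ge0 .$$
For $1\le t\le T$, we have $1\le\rho_t\le K_t$, and the minimum is attained at some $u\ge t$.

Call a dyadic block $J$ *good* if $|J|=1$ or $|J|\le\varepsilon\min_J\rho$. The maximal good blocks partition the nonnegative integers, and $\{0\}$ and $\{1\}$ are among them. This is a Whitney decomposition.

Let $\Pi$ consist of the maximal good blocks that meet $[1,T]$, and let $N$ be their number. Let $\Pi'$ consist of those of length at least two. For $J=[b,b+n)\in\Pi'$, put $J^*=[b-n,b+n)\cap[0,T]$.

**Lemma S.3.** *The sequence $\Pi$ is regular and $N\le6H/\varepsilon$. For $J\in\Pi'$ of length $n$, we have $J^*\subseteq[1,T]$ and*
$$K_t\ge\rho_t\ge\frac{3n}{4\varepsilon}\qquad(t\in J^*).\tag{S.4}$$
*Moreover, $J^*$ is covered by $J$ and the two preceding blocks. In particular, each block meets at most three of the sets $J^*$.*

*Proof.* Let $J\in\Pi$ have length $n$. Its parent is not good, so
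$$\varepsilon\rho_t<2n(1+\varepsilon)\le\tfrac52n\qquad(t\in J).\tag{S.5}$$
A neighboring block therefore has length below $\frac52n+\varepsilon$, and hence at most $2n$. This proves regularity.

If $J=[b,b+n)\in\Pi'$, then $n\le\varepsilon\rho_b\le b/4$, so $J^*\subseteq[1,T]$. The Lipschitz property gives (S.4). By (S.4) and (S.5), a block meeting $J^*$ has length above $0.3n$, and hence at least $n/2$. This proves the covering claim.

For $t<T$, either $\rho_t=K_t$ or $\rho_{t+1}=\rho_t-1$. In the first case, $\log(\rho_{t+1}/\rho_t)\le1/K_t$. In the second, $\log(\rho_{t+1}/\rho_t)\le-1/\rho_t$. Since $\rho_T=K_T\ge\rho_1$, summation gives $\sum_{t=1}^T1/\rho_t\le2H$. By (S.5), $N\le1+\frac5{2\varepsilon}\sum_{t=1}^T1/\rho_t\le6H/\varepsilon$. ∎

### A.4 A scheme cannot profit from cancellation

Let $\mu_0,\dots,\mu_T$ be elements of a normed space. For $1\le t\le T$, put
$$m_t=\frac1{K_t}\sum_{s<t}w_t(s)\mu_s,\qquad u_t=\mu_t-m_t .$$
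The next lemma is the central step. It says that the weighted average can move only by making forecast errors.

**Lemma S.4.** *Assume one of the following:*

*(a) the space is a Hilbert space and $w$ is a forgetting scheme;*

*(b) the space consists of bounded functions with the supremum norm, and $w$ is a discounting scheme.*

*Then*
$$\sum_{J\in\Pi'}\sum_{t\in J^*}\|m_t-m_{\max J^*}\|^2\le C\varepsilon\sum_{t=1}^T\|u_t\|^2 .$$

*Proof.* **Step 1: an energy inequality.** Work first in a Hilbert space. Define
$$V_t=\sum_{s<t}w_t(s)\|\mu_s-m_t\|^2,\qquad\Delta_t=V_t+\|u_t\|^2-V_{t+1},\qquad v_t=\frac1{K_{t+1}}-\frac1{K_t+1}\ge0 .$$
Adding $\mu_t$ with weight one moves the mean to $m'=m_t+u_t/(K_t+1)$. It raises the weighted sum of squares by at most $\|u_t\|^2$. Next, weight of total amount $K_t+1-K_{t+1}$ is removed. If this amount is zero, nothing changes. Otherwise, the decomposition into sums of squares within and between the two groups shows that the sum falls by at least $\|m_{t+1}-m'\|^2/v_t$. Hence $\Delta_t\ge0$ and
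$$\|m_{t+1}-m_t\|\le\frac{\|u_t\|}{K_t+1}+\sqrt{v_t\Delta_t}.\tag{S.6}$$
We also have the telescoping identity
$$\sum_{t=p}^{q-1}v_t=\frac1{K_q}-\frac1{K_p}+\sum_{t=p}^{q-1}\frac1{K_t(K_t+1)}.\tag{S.7}$$

Let $J\in\Pi'$ have length $n$. Write $J^*=[p,q]$ and $J^\circ=[p,q-1]$, and put $\nu_J=n\sum_{J^\circ}v_t$. By (S.4) and (S.7), $\nu_J\le3\varepsilon$. By (S.4), (S.6) and the Cauchy–Schwarz inequality,
$$n\max_{t\in J^*}\|m_t-m_q\|^2\le C\varepsilon^2\sum_{t\in J^\circ}\|u_t\|^2+2\nu_J\sum_{t\in J^\circ}\Delta_t.\tag{S.8}$$
Since $V_1=0$, we have $\sum_t\Delta_t\le\sum_t\|u_t\|^2$. Summing (S.8) over $J$ proves (a).

For (b), Step 1 applies at each argument $x$. The difficulty is that the worst argument may change from block to block. We deal with this by showing that the energy contracts over suitable epochs. From now on, put $a_t=\|u_t\|$. The discounting property gives
$$w_t(s)\,w_r(s')\le w_r(s)\,w_t(s')\qquad(s\le s'<r\le t).\tag{S.9}$$
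Taking $s'=r-1$ yields $w_t(s)\le w_r(s)w_t(r-1)$. In particular, $w_t(s)$ is nondecreasing in $s$.

Let $\tau_1=1$. Let $\tau_{j+1}$ be the first $t\in(\tau_j,T]$ with $w_t(\tau_j-1)\le1/4$, or $T+1$ if there is none. The epochs $E_j=[\tau_j,\tau_{j+1})$ partition $[1,T]$.

**Step 2: contraction over an epoch.** Fix an argument $x$ and suppress it. Let $\tau=\tau_j$ and $t=\tau_{j+1}\le T$. Define
$$\omega_r=v_r+\frac1{K_r(K_r+1)},\qquad\Omega_r=\sum_{q=r}^{t-1}\omega_q,\qquad g_r=u_r^2+\Delta_r,\qquad M_r=\sum_{s\le r}w_t(s).$$
By (S.6), $(m_{r+1}-m_r)^2\le\omega_rg_r$. By (S.9), $M_{q-1}\le K_qw_t(q-1)$. Whenever $M_r>0$, identity (S.7) therefore gives
$$\Omega_r\le\frac1{K_t}+2\sum_{q=r+1}^{t-1}\frac1{K_q^2}\le\frac1{M_r}+2\sum_{s=r}^{t-1}\frac{w_t(s)}{M_s^2}\le\frac5{M_r}.$$

For $\tau\le s<t$, we have $\sum_{r=s}^{t-1}\omega_r\Omega_r^{-1/2}\le2\Omega_s^{1/2}$. The Cauchy–Schwarz inequality then gives
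$$(m_s-m_t)^2\le2\,\Omega_s^{1/2}\sum_{r=s}^{t-1}g_r\Omega_r^{1/2}.$$
Also $\sum_{s\le r}w_t(s)M_s^{-1/2}\le2M_r^{1/2}$, where terms with zero weight are omitted. Exchanging the order of summation, we obtain
$$\sum_{s<t}w_t(s)(m_{s\vee\tau}-m_t)^2\le20\sum_{r\in E_j}g_r=20\Big(V_\tau-V_t+2\sum_{r\in E_j}u_r^2\Big).$$

By (S.9) and the definition of $t$, we have $w_t(s)\le w_\tau(s)/4$ for $s<\tau$. Thus
$$\sum_{s<t}w_t(s)(\mu_s-m_{s\vee\tau})^2\le\frac{V_\tau}4+\sum_{r\in E_j}u_r^2 .$$
The last two displays give $V_t\le\frac12V_\tau+40(V_\tau-V_t)+82\sum_{E_j}u_r^2$. Rearranging,
$$V_{\tau_{j+1}}(x)\le\frac{81}{82}V_{\tau_j}(x)+2\sum_{r\in E_j}a_r^2 .$$
We may now take the supremum over $x$ and sum over $j$. With $B_j=\sup_xV_{\tau_j}(x)+\sum_{E_j}a_r^2$, we get
$$\sum_jB_j\le165\sum_{t=1}^Ta_t^2,\qquad\sup_x\sum_{t\in E_j,\,t<T}\Delta_t(x)\le B_j.\tag{S.10}$$

**Step 3: forgetting within an epoch.** We claim that
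$$\sum_{t\in E_j,\,t<T}\rho_tv_t\le45.\tag{S.11}$$
Let $E_j=[\tau,t']$ and $\ell=\rho_\tau$. Choose $t''\ge\tau$ with $\ell=K_{t''}+t''-\tau$. For $t\in E_j$, all weights from date $\tau-1$ onward exceed $1/4$, so $K_t\ge(t-\tau)/4$. Also $K_t\ge\ell-(t-\tau)$. Hence $K_t\ge\ell/5$ on $E_j$. We always have $\rho_t\le K_{t+1}+1\le2K_{t+1}$. There are three kinds of terms.

- The term $t=t'$, if present, is at most 2.
- There are fewer than $\ell$ dates $t<\min(t',t'')$ in $E_j$, and each has $\rho_t\le\ell$. By (S.7), they contribute at most $\ell(5/\ell+25/\ell)=30$.
- For $t''\le t<t'$, let $O_t=\sum_{s<\tau}w_t(s)$, which is nonincreasing and at most $\ell$. The discounting property gives
$$K_t+1-K_{t+1}\le O_t-O_{t+1}+K_t\big(1-\lambda_t(\tau-1)\big).$$
Thus $\rho_tv_t\le10(O_t-O_{t+1})/\ell+2(1-\lambda_t(\tau-1))$. Since $\prod_{t=\tau}^{t'-1}\lambda_t(\tau-1)>1/4$, these dates contribute at most $10+2\log4$.

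This proves (S.11).

**Step 4: summation.** Apply (S.8) at each argument and take the supremum. By (S.10), it suffices to show that, for every $j$,
$$\sum_{J:\ J^\circ\cap E_j\ne\emptyset}\nu_J\le C\varepsilon .$$
If $J^\circ\subseteq E_j$, then (S.4) gives $\nu_J\le\frac43\varepsilon\sum_{J^\circ}\rho_tv_t$. By (S.11) and the bounded overlap in Lemma S.3, these blocks contribute at most $180\varepsilon$. Any other $J^\circ$ meeting $E_j$ contains an endpoint of $E_j$. There are at most six such blocks, and each has $\nu_J\le3\varepsilon$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Work on the intersection of the events of Lemmas S.1 and S.2, each taken with $\delta/2$. The rest of the argument is deterministic. Fix $T$ and a discounting scheme $w$, and construct $\Pi$ as in Section A.3. Put
$$\mathcal S=\sum_{J\in\Pi}S_J^2,\qquad\Lambda=\sum_{J\in\Pi'}\Lambda(J^*),\qquad N_\delta=N+\log(2/\delta).$$
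Singleton blocks have no drift, so Lemma S.2 gives
$$\mathcal S\le C(N_\delta+\Lambda).\tag{S.12}$$

**Step 1: the error of TAWS.** On a singleton block, $e_{t,j_t}\le1$. For $t\in J=[b,b+n)\in\Pi'$, the window of level $j_t$ is $[b-n,t-1]\subseteq J^*$, and it has at least $n$ points. Thus, for every $R$,
$$e_{t,j_t}\le\frac1n\sum_{J'\in\Pi:\,J'\cap J^*\ne\emptyset}|J'|^{1/2}S_{J'}+\frac1n\sum_{s\in J^*}\|F_s-R\|+\|F_t-R\| .$$
Square, sum over $t$, and use Lemma S.3. This gives $\sum_te^2_{t,j_t}\le N+C(\mathcal S+\Lambda)$. By Lemma S.1 and (S.12),
$$\hat L_T\le C(N_\delta+\Lambda).\tag{S.13}$$

**Step 2: averaging the noise within blocks.** Set $\mu_0=Y_0$. For $s\le T$ in a block $J\in\Pi$, set
$$\mu_s=F_s+\bar\xi_J,\qquad\bar\xi_J=\frac1{|J|}\sum_{r\in J\cap[0,T]}\xi_r .$$
Define $m_t$ and $u_t$ from $(\mu_s)$ as in Section A.4. We claim that
$$\sum_{t=1}^T\|\hat F^w_t-m_t\|^2\le C\varepsilon\,\mathcal S.\tag{S.14}$$

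Let $P_s=\sum_{r<s}(Y_r-\mu_r)$. Complete blocks contribute zero to this sum. Hence $P_s=0$ if $s$ is in a singleton block, and $\|P_s\|^2\le4|J|S_J^2$ if $s\in J\in\Pi'$.

With $w_t(-1)=0$, the numbers $\pi_t(s)=w_t(s)-w_t(s-1)$ form a probability vector on $[0,t-1]$. Summation by parts gives $K_t(\hat F_t^w-m_t)=P_t-\sum_s\pi_t(s)P_s$. By Jensen's inequality,
$$\sum_{t=1}^T\|\hat F^w_t-m_t\|^2\le8\sum_{J\in\Pi'}|J|S_J^2\sum_{t=1}^T\frac{\mathbf 1\{t\in J\}+\pi_t(J)}{K_t^2}.$$

Fix $J=[b,q]\in\Pi'$ of length $n$. It remains to bound the inner sum by $C\varepsilon/n$. Dates $t<b$ contribute nothing. For $b\le t\le b+n/(2\varepsilon)$, we have $K_t\ge\rho_b-(t-b)\ge n/(2\varepsilon)$. These dates contribute at most $8\varepsilon/n$.

For later dates, the numerator is at most $w_t(q)$. While $w_t(q)>0$, put
$$y_t=\sum_{s=q}^{t-1}\frac{w_t(s)}{w_t(q)}\ge t-q .$$
By (S.9), $y_t\ge y_{t-1}+1/w_t(q)$. Also $K_t\ge w_t(q)y_t$. Hence
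$$\frac{w_t(q)}{K_t^2}\le\frac{y_t-y_{t-1}}{y_t^2}\le\frac1{y_{t-1}}-\frac1{y_t}.$$
At these dates, $y_{t-1}\ge n/(2\varepsilon)-n\ge n/(4\varepsilon)$. They therefore contribute at most $4\varepsilon/n$. This proves (S.14).

**Step 3: closing the argument.** By (S.14),
$$\sum_{t=1}^T\|F_t-m_t\|^2\le2L_T(w)+C\varepsilon\mathcal S .$$
Since $|J|\,\|\bar\xi_J\|^2\le S_J^2$, we also have $\sum_t\|u_t\|^2\le C(L_T(w)+\mathcal S)$. Take $R=m_{\max J^*}$ in the definition of $\Lambda(J^*)$. Lemma S.4(b) and (S.12) give
$$\Lambda\le C\sum_t\|F_t-m_t\|^2+C\varepsilon\sum_t\|u_t\|^2\le C_0L_T(w)+C_0\varepsilon(N_\delta+\Lambda),$$
where $C_0$ does not depend on $\varepsilon$. Choose $\varepsilon=\min\{1/4,1/(2C_0)\}$. Since $\Lambda$ is finite, $\Lambda\le2C_0L_T(w)+N_\delta$. The theorem follows from (S.13), because $N\le6H/\varepsilon$ and $H\ge1$. ∎

*Proof of Corollary 1.* The definition of $k_t^*$ gives $1\le k^*_{t+1}\le k^*_t+1$, so these windows form a discounting scheme. Construct its partition with $\varepsilon=1/4$. Let $J\in\Pi'$ have length $n$, and let $q=\max J^*$. Then $k_q^*\ge4n$, so $\Lambda(J^*)\le2n/k^*_q\le1$. Thus $\Lambda\le N$, and (S.13) gives the first claim.

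A stretch of $n$ dates without a break contributes at most $2+\log n$ to $\sum_t1/k^*_t$. Concavity of the logarithm gives the bound in terms of $b_T$.

If $t\ge k$ and $k^*_t<k$, then the variation of $(F_s)$ over $[t-k,t]$ exceeds $k^{-1/2}$. Hence $\#\{t\le T:k^*_t<k\}\le k+k^{3/2}\mathrm{TV}_T$. Summing over powers of two up to a power of two $K$ gives
$$\sum_{t=1}^T\frac1{k_t^*}\le C\big(\log K+K^{1/2}\,\mathrm{TV}_T\big)+\frac TK .$$
Take $K$ within a factor of two of $\min\{T,(T/\mathrm{TV}_T)^{2/3}\}$. ∎

### A.6 Proof of Theorem 2

Use the natural filtration, and fix a deterministic discounting scheme $w$. Integrating the tail bound of Theorem 1 gives $\mathbb E[\hat L_T]\le C(\mathbb E[L_T(w)]+H)$. It remains to prove that $\mathbb E[L_T(w)]\ge cH$.

Let $m_t=\mathbb E[\hat F^w_t]$ and $R_t=\mathbb E\|\hat F^w_t-F_t\|^2$. Then
$$R_t\ge\max\Big\{\|m_t-F_t\|^2,\ \ \frac1{4K_t^2},\ \ \sup_x\frac1{K_t^2}\sum_{s<t}w_t(s)^2F_s(x)(1-F_s(x))\Big\}.\tag{S.15}$$
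The first and third terms are the squared bias and the variance. The second holds because $\hat F^w_t$ has a jump of size at least $1/K_t$, whereas $F_t$ is continuous.

For $t<T$, put $c_t=1/K_t+\log((K_t+1)/K_{t+1})$. Telescoping gives $\sum_tc_t\le2H$, and clearly $|\log(K_{t+1}/K_t)|\le c_t$. Adding or removing a fraction of the weight moves a mixture of distribution functions by at most that fraction. Hence $\|m_{t+1}-m_t\|\le c_t$.

Group the dates in $[1,T]$ by the value of $\lfloor8\sum_{r<t}c_r\rfloor$. This produces at most $17H$ intervals. Let $I=[b,b+n)$ be one of them, and let $H_I=\sum_I1/K_t\le9/8$. We claim that $\sum_IR_t\ge cH_I^2$.

If $\|m_t-F_t\|>1/8$ for some $t\in I$, the claim follows from (S.15). Otherwise, choose $x$ with $m_b(x)=1/2$. Then $F_s(x)\in[1/4,3/4]$ for all $s\in I$.

Let $A_t=\sum_{s=b}^{t-1}w_t(s)$. At each step, the observations from date $b$ onward keep at least the overall fraction of their weight, because the discount factors are nondecreasing in the date. Hence
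$$A_{t+1}\ge(A_t+1)\frac{K_{t+1}}{K_t+1}\ge(A_t+1)e^{-c_t}.$$
For $t\in I$, this gives $A_t\ge e^{-1/8}(t-b)$, and so $\sum_{s=b}^{t-1}w_t(s)^2\ge e^{-1/4}(t-b)$. Also $e^{-1/8}\le K_t/K_b\le e^{1/8}$. By (S.15), $R_t\ge c(t-b+1)/K_b^2$. Therefore $\sum_IR_t\ge cn^2/K_b^2\ge cH_I^2$, as claimed.

By the Cauchy–Schwarz inequality, $\mathbb E[L_T(w)]\ge c\sum_IH_I^2\ge cH^2/(17H)$. ∎

### A.7 Proofs of Propositions 1 and 2

For $k$ independent observations, symmetrization and Doob's $L^2$ inequality give $\mathbb E\|\hat F_{t,k}-\mathbb E\hat F_{t,k}\|^2\le16/k$. We use this bound in both proofs.

*Proof of Proposition 1.* Put $a=\min(\alpha,1-\alpha)$, $\theta=a/16$ and $m=\lfloor\log T/(2\log(1/\theta))\rfloor$. The check loss lies between $a|v-x|$ and $|v-x|$, and its empirical minimizers lie in the range of the data.

Call a date $t$ *sensitive* if one of the following holds:

- $\mathcal K_t$ has no element above $m$;
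- some $i\le m$ in $\mathcal K_t$ has a bootstrapped threshold, or a deterministic threshold at most $\theta$.

When all thresholds are bootstrapped, this just means that $\min\mathcal K_t\le m$.

*Case 1: at least half of the dates are sensitive.* Let the data be i.i.d. uniform on $[0,1]$. Let $I=[0,\theta]$ if $\alpha\ge1/2$, and $I=[1-\theta,1]$ otherwise. At a sensitive date $t\ge m$, the last $m$ observations all lie in $I$ with probability $\theta^m\ge T^{-1/2}$. On this event, every bootstrapped threshold with $i\le m$ is at most $\theta$.

Let $v$ be the selected quantile. If $\tilde k_t\le m$, then $v\in I$. Otherwise, $v$ has passed a test with some $i\le m$ and $\tau(t,i)\le\theta$, so $a\operatorname{dist}(v,I)\le f_{t,i}(v)\le2\theta$. In both cases, $|v-\alpha|\ge1/4$, and the Kolmogorov error is at least $1/4$.

The risk of the rule is thus at least $(T/2-m)T^{-1/2}/16$. The full window has risk at most $C\log T$.

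*Case 2: at least half of the dates are not sensitive.* Divide time into regimes of length $\lfloor m/2\rfloor$. Let successive regimes be uniform on disjoint, increasing subintervals of $[0,\theta]$. All test statistics are then at most $\theta$.

At a date that is not sensitive, the smallest candidate above $m$ is admissible, so $\tilde k_t>m$. At least half of the selected window lies below the support of $F_t$, and the error is at least $1/2$. The risk of the rule is therefore at least $T/8$. The scheme that restarts in each regime has risk at most $C(T/m)\log m$.

In both cases, the ratio of the risks is at least $c_\alpha\log T/\log\log T$ for large $T$. ∎

*Proof of Proposition 2.* Let $F_t$ put mass $1-\theta_t$ uniformly on $[0,1]$ and mass $\theta_t$ uniformly on $[1,2]$. Take $\theta_t=0$ for $t<n$, $\theta_t=1$ for $n\le t<2n$, and $\theta_t\in\{0.6,0.7\}$ for $2n\le t<3n$.

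Before time $2n$, a window that restarts at time $n$ has total risk at most $C\log n$. For $t\ge2n$, the average of $\theta_s$ is at least $0.8$ over $[n,t-1]$ and below $0.6$ over $[0,t-1]$. Moving the start date by one within $[0,n]$ changes this average by at most $1/n$. Some window of length at least $n$ therefore has bias at most $1/n$, and risk at most $C/n$. The total risk is at most $C\log T$ for every choice of $(\theta_t)$.

Now draw the last $n$ values of $\theta_t$ independently and uniformly from $\{0.6,0.7\}$. Each of them is independent of the past data. Any forecast of $F_t(1)=1-\theta_t$ then has mean squared error at least $1/400$. Hence some deterministic choice of $(\theta_t)$ gives the method a total risk of at least $n/400$. ∎

### A.8 Proofs of Corollary 2 and Theorem 3

*Proof of Corollary 2.* Write $G=\hat F_{t,\hat k_t}$, $d=\|G-F_t\|$ and $v=\hat v_t(\alpha)$. We have $G(v-)\le\alpha\le G(v)$, and $F_t$ is continuous. Hence $|F_t(v)-\alpha|\le d$, which proves the first claim.

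Let $v^*\in\Theta$ be the true quantile, and let $v'$ be the projection of $v$ onto $\Theta$. Since $v'$ lies between $v^*$ and $v$, we have $\gamma|v'-v^*|\le|F_t(v')-\alpha|\le d$. The conditional excess check loss equals $\int_{v^*}^{v'}(F_t(x)-\alpha)\,\mathrm dx$, which is at most $d^2/\gamma$. ∎

*Proof of Theorem 3.* In this proof, $\|\cdot\|$ denotes the Hilbert norm $|\cdot|_r/(4\sigma)$, and distribution functions are centered at $Y_*$. Since $|Y_t-Y_*|_r^2\le(1+|X_t|)^r$, condition (1) gives $\mathbb E[\|Y_t\|^2\mid\mathcal F_{t-1}]\le1/16$. Thus $F_t$ and all projected candidates have norm at most $1/4$. In particular, the projection does not increase the distance to $F_t$.

Before clipping, the score difference is
$$z=2\big\langle G_{t,i}-G_{t,j},\ Y_t-\tfrac12(G_{t,i}+G_{t,j})\big\rangle .$$
It satisfies $\mathbb E[z^2\mid\mathcal F_{t-1}]\le d_{ij}^2$ and $\mathbb E[z\mid\mathcal F_{t-1}]=e_{t,j}^2-e_{t,i}^2\ge\frac12d_{ij}^2-2e_{t,i}^2$. Clipping preserves antisymmetry and changes $z$ by at most $z^2/4$. Hence (S.2) holds, and Lemma S.1 applies.

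Construct $\Pi$ from $w$ with $\varepsilon=1/4$. It is deterministic and has $N\le24H$ blocks. Integrating the tail bound of Lemma S.1 gives
$$\mathbb E\sum_{t=1}^T\|\tilde F_t-F_t\|^2\le C\Big(H+\mathbb E\sum_{t=1}^Te_{t,j_t}^2\Big).$$

The martingale differences $\xi_s$ are orthogonal. For $t\in J\in\Pi'$, their average over the window of level $j_t$ therefore has second moment at most $1/|J|$. Define $\Lambda$ as in Section A.5, using the present norm. The decomposition in Step 1 of that section gives $\mathbb E\sum_te^2_{t,j_t}\le C(N+\mathbb E\Lambda)$.

Apply Lemma S.4(a) pathwise with $\mu_s=F_s$. It gives $\Lambda\le C\sum_t\|F_t-m_t\|^2$. By orthogonality again,
$$\mathbb E\|\hat F_t^w-m_t\|^2\le\frac1{K_t^2}\sum_{s<t}w_t(s)^2\le\frac1{K_t}.$$
Therefore $\mathbb E\Lambda\le C\big(\mathbb E\sum_t\|\hat F^w_t-F_t\|^2+H\big)$. Combining these bounds and multiplying by $16\sigma^2$ completes the proof. ∎
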